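# Consistent Adversarial Prediction on Arbitrary Feature Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adversarial surrogate loss of Fathony et al. (2018) is Fisher consistent when its potentials range over all measurable functions. We remove this hypothesis. On an arbitrary linear feature space, the worst-case excess risk over a comparison class is at most an $L_1$ approximation error. If the features include an intercept and the class is closed under relabeling, this bound is tight up to a constant, and no convex surrogate on the same features improves on adversarial prediction by more than a constant factor. The factor is at most 4 for the zero-one loss and 2 for the absolute loss, for any number of labels. For arbitrary classes, such a factor exists if and only if some full-support label distribution makes all predictions tie. The same condition decides whether $O(m)$ features always suffice to match, up to a constant factor, a convex method with $m$ parameters.

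## 1. Introduction

In general multiclass classification, a loss matrix specifies the cost of each prediction for each true label. Because this cost is hard to minimize directly, learning algorithms minimize a convex surrogate. Fathony et al. (2018) obtain a surrogate for every loss matrix from a game against an adversary who must match the feature moments of the data. Their main theoretical result is Fisher consistency: if the potentials are optimized over all measurable functions, the predictor's strategy attains the Bayes risk.

That hypothesis describes the case in which the adversary has no freedom left. It also hides the differences between surrogates. For example, let $X$ be uniform on $\{-1,0,1\}$ and let $Y\in\{\pm1\}$ have conditional means $1,\,0.1,\,0.1$. The Bayes classifier is constant. Least squares is Fisher consistent, yet its best affine fit, $0.4-0.45x$, has the wrong sign at $x=1$.

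We ask which feature spaces make adversarial prediction consistent, and whether another convex surrogate could succeed with less.

### 1.1 Contributions of the Paper

We measure a method by its worst-case excess risk over a class $\mathcal H$ of classifiers.

1. We replace the hypothesis of all measurable functions by an approximation condition on the features (Theorem 3). The condition is also necessary, with matching bounds, if $\mathcal H$ is closed under relabeling or the loss is *balanced*, meaning that all predictions tie under some full-support distribution (Theorem 7).
2. For classes closed under relabeling, adversarial prediction is within a factor $C(L)$ of every convex surrogate on the same features, whatever its score dimension and prediction rule (Theorem 10). The factor depends only on the loss matrix $L$.
3. Such a factor exists for all classes exactly when the loss is balanced (Theorem 12). For the zero-one loss with $k\ge3$ labels, the best such factor lies between $(k-1)/2$ and $k$ (Proposition 13).
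4. We extend the comparison to arbitrary convex methods with $m$ parameters, and obtain the same dichotomy (Theorems 15 and 16). For the squared loss and for abstention, the gap in size can be exponential.

### 1.2 Paper Organization

Section 2 gives the setting and earlier work. Section 3 recalls the adversarial surrogate and proves the upper bound. Section 4 proves the converse and compares surrogates on the same features. Section 5 compares methods of the same size.

## 2. Preliminaries and Related Works

### 2.1 General Multiclass Classification

There are $k$ labels, $l$ predictions and a loss matrix $L\in\mathbb R_+^{l\times k}$ with rows $L_t\in\mathbb R^k$. For $q$ in the simplex $\Delta_k$, put $\underline L(q)=\min_t L_t\cdot q$. The minimizers are *optimal* for $q$.

The input $X$ has a fixed but arbitrary distribution $\mu$ on $\mathcal X$. A conditional distribution is a measurable map $P:\mathcal X\to\Delta_k$, and a predictor is a measurable map $p:\mathcal X\to\Delta_l$. The risk is
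$$R(p,P)=\mathbb E\,[p(X)^\top LP(X)].$$
We write $\mathbb E_P$ for expectation over $(X,Y)$ and identify $q\in\Delta_k$ with a constant map. For a classifier $h:\mathcal X\to[l]$, let $L_h(x)=L_{h(x)}$.

We assume that the rows of $L$ are not all equal and that each prediction is optimal for some full-support distribution. Predictions that fail the second condition can be deleted without changing $\underline L$. The assumption holds for the zero-one loss, the absolute loss $|t-y|$, the squared loss $(t-y)^2$, and the zero-one loss with an abstain option of cost $0<\alpha\le\frac12$.

Call $s,t$ *adjacent* if both are optimal for some full-support distribution, allowing $s=t$. Fix one such distribution $q^{st}$ for each adjacent pair, and let $\beta>0$ be the smallest entry among them. The adjacency graph is connected, because the regions of optimality are nonempty, relatively closed and cover the open simplex. Hence some adjacent pair has $L_s\neq L_t$. For this pair $L_t-L_s$ is not a constant vector, since it is orthogonal to $q^{st}$.

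The matrix $L$ is **balanced** if $Lq$ is constant for some full-support $q$. Every matrix with equal row sums is balanced, including the zero-one and Hamming losses.

A nonempty class $\mathcal H$ of classifiers is **closed under relabeling** if $\rho\circ h\in\mathcal H$ for all $h\in\mathcal H$ and all maps $\rho:[l]\to[l]$. Examples are decision trees of a given size and arbitrary functions of a given number of coordinates or halfspaces.

### 2.2 Risk Minimization and Fisher Consistency

A surrogate risk need not attain its infimum, so we work with sequences.

**Definition 1.** A *method* assigns to each $P$ a nonempty set of sequences $(p_j)$ of predictors. Its *error* relative to $\mathcal H$ is
$$\operatorname{err}_{\mathcal H}=\sup_P\ \sup_{(p_j)}\Big[\limsup_j R(p_j,P)-\inf_{h\in\mathcal H}R(h,P)\Big].$$
It is *consistent relative to* $\mathcal H$ if its error is zero. The sequences of a surrogate method are the predictors obtained along minimizing sequences of its surrogate risk.

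The error is nonnegative, since each $h$ is Bayes optimal for some $P$. Consistency relative to all classifiers implies Fisher consistency.

**Definition 2.** Let $V\subseteq L_1(\mu)$ be a linear space containing the constants. A *convex surrogate on $V$* consists of a nonempty closed convex set $U\subseteq\mathbb R^d$, continuous convex functions $\psi(\cdot,y):U\to[0,\infty)$, and a Borel rule $\pi:U\to\Delta_l$. It minimizes $\mathbb E_P\,\psi(u(X),Y)$ over $U$-valued $u\in V^d$ and predicts $\pi(u(x))$.

The dimension $d$ is arbitrary, and $\psi$ and $\pi$ may be tailored to $\mu$, $V$ and $\mathcal H$. The definition covers logistic regression, least squares and the standard multiclass SVMs.

A *feature space* $\mathcal F$ is a linear space of integrable maps $\mathcal X\to\mathbb R^k$. Its dimension is the number of features. Write $\zeta\perp\mathcal F$ if $\mathbb E[\zeta\cdot f]=0$ for all $f\in\mathcal F$, and $P\sim_{\mathcal F}Q$ if $P-Q\perp\mathcal F$. An *$\mathcal F$-moment rule* is a method that has the same outputs on $P$ and $Q$ whenever $P\sim_{\mathcal F}Q$.

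### 2.3 Existing Guarantees

**The adversarial surrogate.** The loss of Fathony et al. (2018) also arises in Duchi et al. (2018) and Finocchiaro et al. (2019). Its consistency has been sharpened to linear regret bounds by Nowak-Vila et al. (2020), Frongillo and Waggoner (2021) and Cao et al. (2025). The last work also covers smoothed versions and obtains constant one for randomized prediction. Mazuelas et al. (2023) prove universal consistency of related minimax classifiers with rich kernels. These results give sufficient conditions. Theorem 3 is an easy step from them, and our contribution lies in the converses and comparisons that follow it.

**Restricted models.** $\mathcal H$-consistency bounds (Awasthi et al., 2022; Mohri and Zhong, 2026) treat restricted scores through distribution-dependent minimizability gaps. The closest comparison of surrogates is by Ben-David et al. (2012). They show that the binary hinge loss is optimal within a factor 2 for worst-case guarantees in terms of margin error. Our comparison holds separately for each marginal, feature space and class, and for general loss matrices.

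For binary labels, $L_1$ approximation suffices for agnostic learning (Kalai et al., 2008). Approximation by polynomials is also necessary for statistical query learning of suitably invariant classes on the cube and under Gaussian inputs (Dachman-Soled et al., 2015; Diakonikolas et al., 2021). We borrow from these converses the idea of turning a dual witness into a label distribution.

## 3. Adversarial Prediction Formulation

For a potential vector $f\in\mathbb R^k$, the adversarial surrogate loss is
$$AL(f,y)=\max_{q\in\Delta_k}\min_{p\in\Delta_l}\big(p^\top Lq+f\cdot q\big)-f_y=\min_{p\in\Delta_l}\max_{j}\,(L^\top p+f)_j-f_y .$$
Let $p(f)$ be any Borel choice of minimizer in the last expression. The method $\mathrm{AL}_{\mathcal F}$ minimizes $S_P(f)=\mathbb E_P\,AL(f(X),Y)$ over $f\in\mathcal F$ and predicts $p(f(x))$. It is an $\mathcal F$-moment rule, since $P$ enters $S_P(f)$ only through $\mathbb E[f\cdot P]$.

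Let $\operatorname{osc}(u)=\max_y u_y-\min_y u_y$, and define
$$\operatorname{dist}(g,\mathcal F)=\inf_{f\in\mathcal F}\mathbb E\operatorname{osc}(g-f),\qquad \operatorname{app}(\mathcal H,\mathcal F)=\sup_{h\in\mathcal H}\operatorname{dist}(L_h,\mathcal F).$$
For scalar functions, $\operatorname{dist}_1$ denotes the usual $L_1(\mu)$ distance.

**Theorem 3.** *For every loss matrix, every $P$, every classifier $h$ and every $f\in\mathcal F$,*
$$R(p(f),P)-R(h,P)\le\operatorname{dist}(L_h,\mathcal F)+S_P(f)-\inf_{\mathcal F}S_P .$$
*In particular, $\operatorname{err}_{\mathcal H}(\mathrm{AL}_{\mathcal F})\le\operatorname{app}(\mathcal H,\mathcal F)$.*

**Proof.** For any potential vector $f$ and prediction $t$,
$$(L^\top p(f))_y\le AL(f,y)\le L_{ty}+\operatorname{osc}(L_t+f).\tag{1}$$
The left inequality takes $j=y$ in the maximum. The right one takes $p=e_t$ in the minimum. Integrating gives $R(p(f),P)\le S_P(f)$ and $\inf_{\mathcal F}S_P\le R(h,P)+\operatorname{dist}(L_h,\mathcal F)$. ∎

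With unrestricted potentials the distance vanishes for every $h$. This recovers the consistency theorem of Fathony et al. (2018) for probabilistic prediction.

## 4. Theoretical Guarantees

### 4.1 Fisher Consistency with Restricted Features

Our converses consider label distributions that the features cannot distinguish from noise. Such distributions come from duality.

**Lemma 4.** *For integrable $g:\mathcal X\to\mathbb R^k$ there is $\zeta\perp\mathcal F$ with $\sum_y\zeta_y=0$, $|\zeta_y|\le1$ and $\mathbb E[\zeta\cdot g]=\operatorname{dist}(g,\mathcal F)$. For scalar $g$ and a subspace $V$ of $L_1(\mu)$, there is $z\perp V$ with $|z|\le 1$ and $\mathbb E[zg]=\operatorname{dist}_1(g,V)$.*

**Proof.** By the Hahn–Banach theorem, some linear functional is dominated by the seminorm $\operatorname{dist}(\cdot,\mathcal F)$ and equals it at $g$. It vanishes on $\mathcal F$ and is $L_1$-continuous, so it is represented by a bounded $\zeta$. Testing on $u\mathbf 1_E$ for measurable $E$ gives $\zeta(x)\cdot u\le\operatorname{osc}(u)$ almost everywhere. Take $u=\pm\mathbf 1$ and $u=\pm e_y$. The scalar case is the same. ∎

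**Definition 5.** A feature space $\mathcal F$ is an *$\varepsilon$-certificate* for $q\in\Delta_k$ if
$$R(h,P)\ge\underline L(q)-\varepsilon$$
for all $h\in\mathcal H$ and all $P\sim_{\mathcal F}q$ that use only labels in the support of $q$.

**Lemma 6.** *Let $\mathcal F$ be an $\varepsilon$-certificate for a distribution $q$ with smallest entry $q_{\min}>0$. If all values of $h\in\mathcal H$ are optimal for $q$, then $\operatorname{dist}(L_h,\mathcal F)\le\varepsilon/q_{\min}$.*

**Proof.** Take $\zeta$ from Lemma 4 with $g=L_h$. Then $P=q-q_{\min}\zeta$ is a conditional distribution, $P\sim_{\mathcal F}q$, and $R(h,P)=\underline L(q)-q_{\min}\operatorname{dist}(L_h,\mathcal F)$. ∎

**Theorem 7.** *Let $\mathcal F$ contain the constant maps. Suppose that $L$ is balanced or that $\mathcal H$ is closed under relabeling. Then, for some $c>0$ depending only on $L$,*
$$c\operatorname{app}(\mathcal H,\mathcal F)\le\operatorname{err}_{\mathcal H}(\mathrm{AL}_{\mathcal F})\le\operatorname{app}(\mathcal H,\mathcal F).$$
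*Thus $\mathrm{AL}_{\mathcal F}$ is consistent relative to $\mathcal H$ if and only if $\operatorname{dist}(L_h,\mathcal F)=0$ for every $h\in\mathcal H$.*

**Proof.** Let $\varepsilon$ be the error, and let $t$ be optimal for $q$. By (1), the constant potential $-L_t$ minimizes $S_q$, and hence $S_P$ for every $P\sim_{\mathcal F}q$. Such a $P$ has label marginal $q$, so a constant predictor has risk at least $\underline L(q)$. Therefore $\mathcal F$ is an $\varepsilon$-certificate for every $q$.

If $L$ is balanced at $q$, Lemma 6 gives the claim with $c=q_{\min}$.

Now suppose $\mathcal H$ is closed under relabeling. Take a spanning tree of the adjacency graph with root $r$, and fix $h\in\mathcal H$. For an edge $e$ from parent $s_e$ to child $t_e$, set $h_e(x)=t_e$ if $h(x)$ lies in the subtree of $t_e$, and $h_e(x)=s_e$ otherwise. Then $h_e\in\mathcal H$ and
$$L_h=L_r+\sum_e(L_{h_e}-L_{s_e}).$$
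Lemma 6 at $q^{s_et_e}$ gives $\operatorname{dist}(L_{h_e},\mathcal F)\le\varepsilon/\beta$. So $c=\beta/(l-1)$ works. ∎

### 4.2 Optimality among Convex Surrogates

Every convex surrogate produces certificates. The reason is a degeneracy of the kind noted for the binary SVM by Rifkin et al. (1999).

**Lemma 8.** *If a convex surrogate on $V$ has error at most $\varepsilon$, then $V^k$ is an $\varepsilon$-certificate for every $q$.*

**Proof.** Let $P\sim_{V^k}q$. The label marginal is $q$, and $\mathbb E_P[v(X)\mid Y=y]=\mathbb Ev$ whenever $v\in V$ and $q_y>0$. For every feasible score function $u$, Jensen's inequality gives
$$\mathbb E_P\,\psi(u(X),Y)\ge\sum_yq_y\,\psi(\mathbb Eu,y).$$
The right side is the surrogate risk of the feasible constant score $\mathbb Eu$. So some minimizing sequence consists of constants. Its predictors are constant and have risk at least $\underline L(q)$. ∎

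To obtain good constants, we make two choices that depend only on $L$.

First, choose $q\in\Delta_k$, predictions $s,t$ optimal for $q$, and a vector $\delta$ with
$$q\pm\delta\in\Delta_k,\qquad b:=\tfrac12\,\delta\cdot(L_t-L_s)>0.\tag{2}$$
Any adjacent pair with different rows provides such a choice.

Second, choose finitely many maps $\sigma_j:[l]\to\{\pm1\}$, vectors $w_j\in\mathbb R^k$ and scalars $c_r$ with
$$L_r=c_r\mathbf 1+w_0+\sum_{j\ge1}\sigma_j(r)\,w_j\qquad(r\in[l]).\tag{3}$$
For instance, let $\sigma_j(r)=1$ exactly when $r=j$, with $w_j=L_j/2$, $w_0=\sum_jL_j/2$ and $c_r=0$. For any choices satisfying (2) and (3), put
$$C(L)=\frac1b\sum_{j\ge1}\operatorname{osc}(w_j).$$

**Lemma 9.** *Let $\mathcal H$ be closed under relabeling, and let $\mathcal F$ be an $\varepsilon$-certificate for the $q$ in (2). Let $W$ be spanned by $1$ and the functions $\delta\cdot f$ with $f\in\mathcal F$. Then $\operatorname{app}(\mathcal H,W^k)\le C(L)\,\varepsilon$.*

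**Proof.** Fix $h\in\mathcal H$ and $\sigma:[l]\to\{\pm1\}$. Let $h'\in\mathcal H$ equal $t$ where $\sigma(h)=1$ and $s$ elsewhere, so that
$$L_{h'}=\tfrac12(L_s+L_t)+\tfrac12\sigma(h)(L_t-L_s).$$
Take $z\perp W$ from Lemma 4 with $g=\sigma(h)$, and put $P=q-z\delta$. By (2), $P$ is a conditional distribution on the support of $q$. Also $P\sim_{\mathcal F}q$. Since $\mathbb Ez=0$,
$$R(h',P)=\underline L(q)-b\operatorname{dist}_1(\sigma(h),W).$$
Hence $\operatorname{dist}_1(\sigma(h),W)\le\varepsilon/b$.

For $v_j\in W$, the map $f=w_0+\sum_jv_jw_j$ lies in $W^k$. By (3),
$$\mathbb E\operatorname{osc}(L_h-f)\le\sum_{j\ge1}\operatorname{osc}(w_j)\,\|\sigma_j(h)-v_j\|_1 .$$
Take the infimum over the $v_j$. ∎

**Theorem 10.** *Let $\mathcal H$ be closed under relabeling. If any convex surrogate on $V$ has error $\varepsilon$ relative to $\mathcal H$, then*
$$\operatorname{err}_{\mathcal H}(\mathrm{AL}_{V^k})\le C(L)\,\varepsilon .$$
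*One may take $C(L)\le4$ for the zero-one loss, $C(L)\le2$ for the absolute loss, $C(L)\le4(k-1)$ for the squared loss, and $C(L)\le4/\alpha$ for abstention.*

**Proof.** Apply Lemma 8, then Lemma 9 with $\mathcal F=V^k$, for which $W\subseteq V$, and then Theorem 3. It remains to compute the constants.

*Zero-one loss.* Take $q=(e_1+e_2)/2$, $\delta=(e_1-e_2)/2$, $s=1$ and $t=2$, so $b=1/2$. As with output codes (Langford and Beygelzimer, 2005), use
$$\mathbf 1[r=y]=2^{-l}\sum_{\sigma\in\{\pm1\}^l}\sigma(r)\sigma(y).$$
This gives (3) with $w_\sigma=-2^{-l}(\sigma(1),\dots,\sigma(k))$. The oscillations sum to at most 2.

*Absolute loss.* Take $q=(e_1+e_k)/2$, $\delta=(e_1-e_k)/2$, $s=1$ and $t=k$, so $b=(k-1)/2$. For $1\le j<k$, let $\sigma_j(r)=1$ exactly when $r>j$. Then $|r-y|=\sum_j(1-\sigma_j(r)\sigma_j(y))/2$, and the oscillations sum to $k-1$.

*Squared loss.* Take $s=\lfloor k/2\rfloor$, $t=s+1$ and $a=(s-\frac12)/(k-1)\le\frac12$. Put $q=(1-a)e_1+ae_k$, which has mean $s+\frac12$, and $\delta=a(e_1-e_k)$. Then $b=s-\frac12\ge(k-1)/4$. With the same $\sigma_j$,
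$$(r-y)^2=r^2+y^2-(k+1)y-y\sum_j\sigma_j(r).$$
The oscillations sum to $(k-1)^2$.

*Abstention.* Take $q=(1-\alpha)e_1+\alpha e_2$, $\delta=\alpha(e_1-e_2)$, $s=1$ and $t$ the abstain option, so $b=\alpha/2$. The zero-one decomposition applies with $c_t=\alpha$. ∎

Fisher consistency alone does not give this property. In the example of Section 1, least squares has positive error relative to the constant classifiers, while adversarial prediction has error zero.

### 4.3 Arbitrary Comparison Classes

We now drop closure under relabeling. Our lower bounds use a two-point argument.

**Lemma 11.** *Suppose that $h^+,h^-\in\mathcal H$ are both optimal for $Q(x)$ at every $x$. Let $\zeta\perp\mathcal F$ be such that $Q\pm\zeta$ are conditional distributions. Then every $\mathcal F$-moment rule has error at least $\frac12\mathbb E[\zeta\cdot(L_{h^+}-L_{h^-})]$.*

**Proof.** The rule has the same outputs on $Q+\zeta$ and $Q-\zeta$. The two risks of any predictor $p$ sum to $2R(p,Q)\ge2\mathbb E\underline L(Q)$. On the other hand,
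$$R(h^-,Q+\zeta)+R(h^+,Q-\zeta)=2\mathbb E\underline L(Q)-\mathbb E[\zeta\cdot(L_{h^+}-L_{h^-})].\qquad∎$$

The vector $Lq$ is constant exactly when $q$ is orthogonal to the subspace $\{L^\top\lambda:\sum_t\lambda_t=0\}$. Stiemke's theorem states that a subspace contains a nonzero nonnegative vector unless it is orthogonal to a strictly positive one. So if $L$ is not balanced, there is $\lambda$ with
$$\textstyle\sum_t\lambda_t=0,\qquad \xi:=L^\top\lambda\ge0,\qquad\xi\ne0.\tag{4}$$

**Theorem 12.** *The following are equivalent.*

*(a) $L$ is balanced.*

*(b) There is $C$ such that, for all $\mu$, $V$ and $\mathcal H$, the error of $\mathrm{AL}_{V^k}$ is at most $C$ times the error of any convex surrogate on $V$.*

*(c) For all $\mu$, $V$ and $\mathcal H$, if some convex surrogate on $V$ is consistent relative to $\mathcal H$, then so is $\mathrm{AL}_{V^k}$.*

*If $L$ is balanced at $q$, then (b) holds with $C=1/q_{\min}$.*

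**Proof.** Lemmas 8 and 6 and Theorem 3 show that (a) implies (b). Clearly (b) implies (c). Suppose (a) fails, and take $\lambda$ as in (4).

We may assume that $\xi$ is not constant. Otherwise it is strictly positive, and we add to $\lambda$ a small multiple of $e_t-e_s$, where $L_t-L_s$ is not constant. Choose $\delta=e_y-e_{y'}$ with $\delta\cdot\xi>0$.

*The competing surrogate.* Let $\Pi$ be the orthogonal projection of $\mathbb R^l$ onto $\lambda^\perp$, and let $U=\Pi\Delta_l$. For $u\in U$, the set $\{p\in\Delta_l:\Pi p=u\}$ is a point or a segment parallel to $\lambda$. Let $\pi(u)$ be its element with the smallest value of $\lambda\cdot p$. Since $\xi\ge0$, this element minimizes all coordinates of $L^\top p$ at once. Therefore
$$\psi(u,y):=(L^\top\pi(u))_y=\min\{(L^\top p)_y:\ p\in\Delta_l,\ \Pi p=u\}$$
is convex and polyhedral. Its surrogate risk equals the risk of its predictor, and $\psi(\Pi e_t,y)\le L_{ty}$.

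*The instance.* Let $\mu$ be uniform on the set $\mathcal X$ of ordered adjacent pairs. Put $h^-(s,t)=s$, $h^+(s,t)=t$ and $\mathcal H=\{h^-,h^+\}$. Let $V$ be spanned by the functions $x\mapsto v_{h^\pm(x)}$ with $v\in\lambda^\perp$. It contains the constants. The scores $\Pi e_{h^\pm(x)}$ lie in $V^l$, so the competing surrogate has error zero.

*Failure of adversarial prediction.* By connectivity, $\lambda=\sum_{(s,t)\in\mathcal X}a_{st}(e_t-e_s)$ for some reals $a_{st}$. Let $z=\sum a_{st}(\mathbf 1_{(s,t)}-\mathbf 1_{(s,s)})$. For every $v\in\mathbb R^l$,
$$\sum_xz(x)\,v_{h^-(x)}=0,\qquad\sum_xz(x)\,v_{h^+(x)}=\lambda\cdot v .$$
Thus $z\perp V$. Apply Lemma 11 with $Q(s,t)=q^{st}$ and $\zeta=cz\delta$ for small $c>0$. The error of $\mathrm{AL}_{V^k}$ is at least $c\,\delta\cdot\xi/(2|\mathcal X|)>0$, so (c) fails. ∎

For the zero-one loss, Theorem 12 gives the factor $k$ for every class, including linear classifiers. This order cannot be improved.

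**Proposition 13.** *For the zero-one loss with $k\ge3$, there are $\mu$, $V$ and $\mathcal H$ such that some convex surrogate on $V$ has error at most $\frac1{2(k-1)}$, while $\mathrm{AL}_{V^k}$ has error at least $\frac14$.*

**Proof.** Put $n=k-1$ and $\bar e=\frac1n\sum_{i\le n}e_i$. Let $\mathcal X=[k]$, with mass $\frac12$ at $k$ and mass $\frac1{2n}$ at each other point. Let $\mathcal H$ consist of $h(x)=x$, and let $V=\{v:v(k)=\frac1n\sum_{i\le n}v(i)\}$.

On $U=\Delta_n$ define, for $j\le n$,
$$\psi(u,j)=1-u_j+\tfrac1n,\quad\psi(u,k)=1-n\min_iu_i,\quad\pi_j(u)=u_j-\min_iu_i,\quad\pi_k(u)=n\min_iu_i .$$
Then $\psi(u,y)\ge1-\pi_y(u)$, so the surrogate risk bounds the risk. The score with $u(i)=e_i$ for $i\le n$ and $u(k)=\bar e$ lies in $V^n$. It satisfies $\psi(u(x),y)\le L_{xy}+\frac1n\mathbf 1[x\ne k]$. So the error is at most $\frac1{2n}$.

Next let
$$P(i)=\tfrac12(e_i+\bar e),\quad P(k)=e_k,\qquad Q(i)=\tfrac12(e_i+e_k),\quad Q(k)=\tfrac12(e_k+\bar e)\qquad(i\le n).$$
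Then $P\sim_{V^k}Q$, and prediction $k$ is optimal for $Q$ everywhere. By (1), $-L_k$ minimizes $S_Q$ and hence $S_P$. Its predictor is the constant $k$, which has risk $\frac12$ under $P$. But $R(h,P)\le\frac14$. ∎

The constraint $u\in U$ is inessential in both constructions. One can extend $\psi$ by $\min_{u'\in U}[\psi(u',y)+K\|u-u'\|]$, where $K$ is its Lipschitz constant, and apply $\pi$ to the nearest point of $U$. The extension agrees with $\psi$ on $U$ and still bounds the loss of the prediction.

## 5. The Size of the Feature Space

A competitor might use different features altogether. An *$m$-parameter convex method* consists of:

- a nonempty closed convex set $\Theta\subseteq\mathbb R^m$;
- a loss $\psi(\theta,x,y)\in[0,\infty)$ that is convex in $\theta\in\mathbb R^m$ and integrable in $x$;
- an arbitrary map from $\theta\in\Theta$ to a predictor $p_\theta$.

It minimizes $\mathbb E_P\,\psi(\theta,X,Y)$ over $\Theta$. This allows regularization, norm constraints, and losses and prediction rules that depend on $x$.

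### 5.1 Upper Bounds

The next lemma adapts the subgradient argument used to bound convex calibration dimension (Ramaswamy and Agarwal, 2016; Finocchiaro et al., 2021). Unattained infima are handled by limits along rays, in the spirit of Dudík et al. (2022).

**Lemma 14.** *If an $m$-parameter convex method has error at most $\varepsilon$, then every $q$ has an $\varepsilon$-certificate of dimension at most $m+1$.*

**Proof.** Let $\nu=\mu\otimes q$. We consider only those $P$ that use labels in the support of $q$. Their joint laws have bounded density with respect to $\nu$.

We claim that there are an integrable $g:\mathcal X\times[k]\to\mathbb R^m$ and a function $\bar\psi$ in the $L_1(\nu)$-closure of $\{\psi(\theta,\cdot):\theta\in\Theta\}$ such that
$$\mathbb E_Pg=\mathbb E_\nu g\quad\Longrightarrow\quad\mathbb E_P\bar\psi\le\inf_{\theta\in\Theta}\mathbb E_P\psi(\theta,\cdot).\tag{5}$$
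We use induction on $m$. The case $m=0$ is trivial. Let $\Phi(\theta)=\mathbb E_\nu\psi(\theta,\cdot)$.

Suppose $\Phi$ attains its minimum over $\Theta$ at $\theta_0$. Then some $s\in\partial\Phi(\theta_0)$ satisfies $s\cdot(\theta-\theta_0)\ge0$ on $\Theta$. Every subgradient of an everywhere finite expectation of convex functions is the expectation of an integrable selection of subgradients (Shapiro et al., 2009, Theorem 7.47). So $s=\mathbb E_\nu g$ with $g\in\partial\psi(\theta_0,\cdot)$ almost everywhere. The subgradient inequality gives (5) with $\bar\psi=\psi(\theta_0,\cdot)$.

Otherwise a sublevel set of $\Phi$ in $\Theta$ is unbounded, and so contains a ray $\theta_1+tu$. The direction $u$ is a recession direction of $\Theta$. By Fatou's lemma, $\liminf_t\psi(\theta_1+tu,\cdot)<\infty$ almost everywhere. A finite convex function with this property is nonincreasing along every line in direction $u$ (Rockafellar, 1970, Theorem 8.6). Define
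$$\psi'(\theta,\cdot)=\lim_{t\to\infty}\psi(\theta+tu,\cdot),$$
with value zero on the exceptional null set. This function is convex in $\theta$, invariant along $u$, and satisfies $0\le\psi'\le\psi$.

Let $\Theta'$ be the closure of the projection of $\Theta$ onto $u^\perp$. By dominated convergence, $\psi'(\theta,\cdot)$ lies in the required $L_1$-closure for every $\theta\in\Theta$. The map $\theta\mapsto\psi'(\theta,\cdot)$ is $L_1$-continuous, because on a simplex it is dominated by the sum of its values at the vertices. So the same holds for $\theta\in\Theta'$. The induction hypothesis for $(\Theta',\psi')$ now proves the claim.

Choose $\theta_j\in\Theta$ with $\psi(\theta_j,\cdot)\to\bar\psi$ in $L_1(\nu)$. Let $\bar p$ be a weak-* cluster point of $(p_{\theta_j})$ in $L_\infty$. It is a predictor. Let $\mathcal F$ be spanned by $L^\top\bar p$ and the $m$ coordinates of $g$, where $g$ is set to zero outside the support of $q$.

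If $P\sim_{\mathcal F}q$, then $(\theta_j)$ is a minimizing sequence for $P$ by (5). Hence
$$\underline L(q)\le R(\bar p,q)=R(\bar p,P)\le\limsup_jR(p_{\theta_j},P)\le\inf_{h\in\mathcal H}R(h,P)+\varepsilon.\qquad∎$$

**Theorem 15.** *Suppose an $m$-parameter convex method has error $\varepsilon$ relative to $\mathcal H$.*

*(a) If $\mathcal H$ is closed under relabeling, then adversarial prediction with at most $(k-1)(m+2)$ suitable features has error at most $C(L)\,\varepsilon$.*

*(b) If $L$ is balanced at $q$, then adversarial prediction with at most $m+1$ suitable features has error at most $\varepsilon/q_{\min}$.*

**Proof.** Combine Lemma 14 and Theorem 3 with Lemma 9 for (a), and with Lemma 6 for (b). In (a) we have $\dim W\le m+2$. We may also set the last coordinate of the potentials to zero, since $\operatorname{osc}$ ignores common shifts. ∎

### 5.2 Lower Bounds

Part (b) fails for every unbalanced loss, even if the adversarial game is replaced by any other use of the moments.

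**Theorem 16.** *Suppose $L$ is not balanced.*

*(a) For every $C$ there are $\varepsilon,c>0$ with the following property. For arbitrarily large $m$ there is a finite instance $(\mu,\mathcal H)$ on which an $m$-parameter convex method has error at most $\varepsilon$, while every moment rule with at most $m^{1+c}$ features has error greater than $C\varepsilon$.*

*(b) If no distribution makes all predictions tie, there is $c>0$ with the following property. For arbitrarily large $m$ there is a finite instance on which an $m$-parameter convex method has error zero, while every moment rule with at most $2^{cm}$ features has error at least $c$.*

For $k\ge3$, the vector $\lambda=e_1-2e_2+e_3$ gives $\xi=2e_2$ for the absolute loss and $\xi=2\cdot\mathbf 1$ for the squared loss. So (a) applies to the former and (b) to the latter. For abstention, a tie forces $q$ to be uniform and $\alpha=1-1/k$. So (b) applies unless $k=2$ and $\alpha=\frac12$.

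The proof exploits a gap between adaptive and non-adaptive queries, as in the masked parity problem of Kasiviswanathan et al. (2011). We rescale $L$ to have entries in $[0,1]$. We first show that one convex minimization can carry out two rounds of queries.

**Lemma 17.** *Let $\mathcal X$ be finite, $\phi:\mathcal X\times[k]\to[-1,1]^d$ and $\tau>0$. Suppose each $P_0$ has a list of $K$ predictors such that, whenever $\|\mathbb E_P\phi-\mathbb E_{P_0}\phi\|_\infty\le\tau$, some listed predictor has $P$-risk at most $\inf_{\mathcal H}R(h,P)+\varepsilon$. Then some convex method with $d+(d+1)K$ parameters has error at most $\varepsilon$.*

**Proof.** Put $\rho=\tau/3$. For $j=0,\dots,d$, let
$$\omega_j(u)=\prod_{i=1}^d\sin^4\!\Big(\pi\Big(\frac{u_i}\rho-\frac j{d+1}\Big)\Big).$$
The set $\{\omega_j>0\}$ is a disjoint union of open cubes of side $\rho$. Each coordinate $u_i$ makes at most one $\omega_j$ vanish. Hence $\max_j\omega_j$ is positive, and by compactness it is bounded away from zero on $[-1,1]^d$.

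Assign to each cube the list of some $P_0$ whose moment vector is within $\rho$ of a point of the cube in the sup norm. If there is no such $P_0$, assign any list. Let $G_j(u,x,y)\in[0,1]^K$ be $\omega_j(u)$ times the vector of losses at $(x,y)$ of the predictors assigned to the cube of grid $j$ containing $u$. Set $G_j=0$ off the cubes. Then $G=(G_0,\dots,G_d)$ is twice continuously differentiable in $u$.

On $\Theta=[-1,1]^d\times[0,1]^{(d+1)K}$ define
$$\psi(u,v,x,y)=\|u-\phi(x,y)\|^2+c\,\|v-G(u,x,y)\|^2 .$$
Its second derivative in direction $(\dot u,\dot v)$ is
$$2\|\dot u\|^2+2c\,\|\dot v-DG\,\dot u\|^2-2c\,(v-G)\cdot D^2G[\dot u,\dot u].$$
Choose $c>0$ so small that this is always nonnegative on $\Theta$ and $c(d+1)K<\rho^2$. Extend $\psi$ beyond $\Theta$ as the supremum of zero and its tangent planes at points of $\Theta$. To predict, take $j$ maximizing $\omega_j(u)$, and output the listed predictor whose coordinate in $v_j$ is smallest.

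Up to a constant, the surrogate risk equals
$$\|u-\mathbb E_P\phi\|^2+c\,\|v-\mathbb E_PG(u)\|^2+c\,\mathbb E_P\|G(u)-\mathbb E_PG(u)\|^2 .$$
The last term lies in $[0,c(d+1)K]$. So along a minimizing sequence, eventually $\|u-\mathbb E_P\phi\|<\rho$, and $v-\mathbb E_PG(u)\to0$. The selected list then belongs to a $P_0$ whose moments are within $3\rho=\tau$ of those of $P$. Moreover, $v_j/\omega_j(u)$ estimates the risks of its members with vanishing error. ∎

The next lemma is a form of the Johnson bound for random codes.

**Lemma 18.** *Fix an alphabet of size $A\ge2$ with a symbol $\star$, and fix $\kappa\in(0,1)$. For every $M\ge2$ there are $M$ words $c^w$ of length $N=O(\log M)$ with the following properties. Each word has at least $N/(2A)$ stars. For any functions $u_1,\dots,u_N$ from the alphabet to $[0,1]$, with averages $\bar u_i$, at most $2A/\kappa^2$ words satisfy*
$$\frac1N\sum_i\big(\bar u_i-u_i(c_i^w)\big)\ge\kappa.\tag{6}$$

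**Proof.** Choose the words independently and uniformly. By Hoeffding's inequality and a union bound, for a suitable $N=O(\log M)$ there is an outcome in which every word has enough stars and any two agree in at most a fraction $1/A+\kappa^2/(2A)$ of positions.

The vectors $z_w=N^{-1/2}(e_{c_i^w}-\mathbf 1/A)_{i\le N}$ then have norm at most 1 and pairwise inner products at most $\kappa^2/(2A)$. The left side of (6) is the inner product of $z_w$ with $-N^{-1/2}(u_i)_{i\le N}$, whose squared norm is at most $A$. If $K$ words satisfy (6), summing and applying Cauchy–Schwarz gives $K^2\kappa^2\le AK+K^2\kappa^2/2$. ∎

The last lemma concerns the uniform measure on $\{\pm1\}^D$ and the characters $\chi_w(x)=\prod_{i\in w}x_i$.

**Lemma 19.** *Fix $0<a\le1$. Let $\mathcal W$ be a family of subsets of $[D]$, and let functions $\Gamma_w$ satisfy $|\Gamma_w|\le2$ and $\mathbb E[\Gamma_w\chi_w]=a$. If $\dim V\le r$ with $r\ge1$, then $\operatorname{dist}_1(\Gamma_w,V)\le a/2$ for only $O(r^2)$ sets $w\in\mathcal W$. If all the sets have size $n$, the bound is $O(r^{1+2/p})$ for each $p\ge2$. The constants depend only on $a$ in the first case, and on $a,n,p$ in the second.*

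**Proof.** Suppose $K$ sets have approximants $v_w\in V$ within distance $a/2$. Then $\|v_w\|_1\le3$. By Auerbach's lemma, $V$ has a basis of unit vectors $b_j$ whose coordinate functionals have norm one. So $|v|\le\|v\|_1\sum_j|b_j|$ for all $v\in V$.

The set $E=\{\sum_j|b_j|\le8r/a\}$ has measure at least $1-a/8$. The $K\times K$ matrix $T_{ww'}=\mathbb E[\mathbf 1_Ev_w\chi_{w'}]$ has rank at most $r$. Its diagonal entries are at least $a-a/4-a/2=a/4$.

Let $p'$ be conjugate to $p$. Since $\|\mathbf 1_Ev_w\|_\infty\le24r/a$, we have $\|\mathbf 1_Ev_w\|_{p'}=O(r^{1/p})$. For $g=\sum_{w'}T_{ww'}\chi_{w'}$, Hölder's inequality gives
$$\|g\|_2^2=\mathbb E[\mathbf 1_Ev_wg]\le O(r^{1/p})\,\|g\|_p .$$
In the first case take $p=2$. In the second, use Bonami's inequality $\|g\|_p\le(p-1)^{n/2}\|g\|_2$ for polynomials of degree at most $n$ (O'Donnell, 2014, Theorem 9.21). In both cases each row of $T$ has norm $O(r^{1/p})$. Therefore
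$$(Ka/4)^2\le(\operatorname{tr}T)^2\le r\|T\|_F^2=O(Kr^{1+2/p}).\qquad∎$$

**Proof of Theorem 16.** Take $\lambda,\xi$ as in (4), and let $S=\{y:\xi_y=0\}$. Under the hypothesis of (b), Stiemke's theorem applied to the orthogonal complement lets us take $\xi$ strictly positive, so that $S=\emptyset$. We prove the conclusion of (b) when $S=\emptyset$, which implies that of (a). We prove (a) directly when $S\ne\emptyset$.

For every $q$ we have $\xi\cdot q=\sum_t\lambda_t(L_t\cdot q-\underline L(q))$. So there is a positive integer $J$ such that
$$J\sum_t\big(L_t\cdot q-\underline L(q)\big)\ge2\sum_{y\notin S}q_y\qquad(q\in\Delta_k).\tag{7}$$
Use an alphabet of size $A=Jl+1$, consisting of $J$ copies of each prediction and the symbol $\star$.

*Step 1: pairs of classifiers on the cube.* We define classifiers $g_w^\pm$ on $\{\pm1\}^D$, adjacent at every point, and a vector $\delta=e_y-e_{y'}$. The functions $\Gamma_w=\delta\cdot(L_{g_w^+}-L_{g_w^-})$ will satisfy the hypothesis of Lemma 19 with $a$ independent of $D$.

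If $S=\emptyset$, choose adjacent $s,t$ and $\delta$ with $2a:=\delta\cdot(L_t-L_s)>0$. Let $\mathcal W$ consist of all nonempty subsets of $[D]$. Put $g_w^-\equiv s$, and let $g_w^+$ equal $t$ where $\chi_w=1$ and $s$ elsewhere. Set $n=1$, $\eta=0$ and $\kappa=1/(4A)$.

If $S\neq\emptyset$, choose $y\notin S$ and $y'\in S$, and fix a small $\eta\in(0,1)$. Approximating $\lambda$ by rationals and rescaling gives an integer vector $\tilde\lambda$ with sum zero such that
$$\delta\cdot L^\top\tilde\lambda>0,\qquad|(L^\top\tilde\lambda)_j|\le\eta\;\delta\cdot L^\top\tilde\lambda\quad(j\in S).$$
By connectivity, $\tilde\lambda=\sum_z(e_{t_z}-e_{s_z})$ for some list of adjacent pairs. Pad the list with pairs $(s,s)$ so that $z$ ranges over $\{\pm1\}^{n-1}$ for some $n\ge2$.

Let $\mathcal W$ consist of all $n$-subsets of $[D]$. For $w\in\mathcal W$, let $z(x)$ be the first $n-1$ coordinates of $x$ in $w$. Put $g_w^-(x)=s_{z(x)}$. Let $g_w^+(x)$ equal $t_{z(x)}$ where $\chi_w=1$ and $s_{z(x)}$ elsewhere. The coefficient of $\chi_w$ is zero in $L_{g_w^-}$ and $2^{-n}L^\top\tilde\lambda$ in $L_{g_w^+}$. Set $a=2^{-n}\delta\cdot L^\top\tilde\lambda\le1$ and $\kappa=\eta a$.

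In both cases, each coordinate of $L_{g_w^\pm}$ indexed by $S$ is uniformly within $\eta a$ of a polynomial of degree less than $n$.

*Step 2: the instance.* Take words $c^w$, $w\in\mathcal W$, from Lemma 18. Let $\mu$ be uniform on $[N]\times\{\pm1\}^D$, and call $\{i\}\times\{\pm1\}^D$ slice $i$. On slice $i$, let $h_w^\pm$ equal $g_w^\pm$ if $c_i^w=\star$, and the constant prediction named by $c_i^w$ otherwise. Let $\mathcal H=\{h_w^\pm:w\in\mathcal W\}$.

*Step 3: moment rules fail.* Let $\dim\mathcal F\le r$, where $r=2^{D/3}$ if $S=\emptyset$ and $r=D^{n-1/2}$ otherwise. Put $V_i=\{\delta\cdot f(i,\cdot):f\in\mathcal F\}$. Apply Lemma 19 to each $V_i$, with $p=4n$ in the second case. The number of $w$ such that $\operatorname{dist}_1(\Gamma_w,V_i)\le a/2$ for some $i$ is $O(D\,2^{2D/3})$ or $O(D^{n-1/(4n)}\log D)$, respectively. Both are $o(|\mathcal W|)$.

So for large $D$, some $\Gamma_w$ is at distance greater than $a/2$ from every $V_i$. Lemma 4 gives $z_i\perp V_i$ with $|z_i|\le1$ and $\mathbb E[z_i\Gamma_w]\ge a/2$. At an input where $(h_w^-,h_w^+)=(s,t)$, let $Q=q^{st}$. Let $\zeta=\beta z_i\delta$ on the starred slices of $w$, and $\zeta=0$ elsewhere. By Lemma 11, every $\mathcal F$-moment rule has error at least
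$$\beta a/(8A).\tag{8}$$

*Step 4: a convex method succeeds.* Let $\phi$ consist of all products of a slice indicator, a label indicator and a character of degree less than $n$. There are $d=O(ND^{n-1})$ of them.

Fix $P_0$. On slice $i$, let $q_i$ be the average label distribution and $o_i$ its mass outside $S$. Define the *$S$-risk* of a classifier on the slice as its conditional expected loss, counting only labels in $S$. Its risk on the slice lies between its $S$-risk and its $S$-risk plus $o_i$.

Let $\rho_i$ be the smallest $S$-risk among all the $g_w^\pm$, and put
$$B_i=\min\{\underline L(q_i),\ \rho_i+o_i\},\qquad u_i(t)=L_t\cdot q_i,\qquad u_i(\star)=\rho_i .$$
By (7),
$$A\bar u_i\ge Jl\,\underline L(q_i)+2o_i+\rho_i\ge AB_i+o_i.\tag{9}$$
Let $h_0$ use on slice $i$ either the best constant prediction or the minimizer defining $\rho_i$, according to which term attains $B_i$. The list for $P_0$ consists of $h_0$ and all $h_w^\pm$ for which (6) holds. Its length is at most $1+4A/\kappa^2$, independently of $D$.

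Put $\gamma=\kappa+2\eta a$. Choose $\tau>0$ so small that, whenever $\|\mathbb E_P\phi-\mathbb E_{P_0}\phi\|_\infty\le\tau$, passing from $P_0$ to $P$ has the following effects on every slice:

- the mass outside $S$ and the risks of constant predictions change by at most $\kappa$;
- the $S$-risk of each $g_w^\pm$ changes by at most $\gamma$.

This is possible uniformly in $P_0$. The quantities in the first item are linear functions of the moments, and by Step 1 those in the second are within $\eta a$ of such functions.

For such a $P$ we have $R(h_0,P)\le\frac1N\sum_iB_i+2\gamma$. For an unlisted $h_w^\pm$, inequality (9) and the failure of (6) give
$$R(h_w^\pm,P)\ge\frac1N\sum_iu_i(c_i^w)-\gamma\ge\frac1N\sum_i\Big(B_i+\frac{o_i}A\Big)-2\gamma .$$
Hence some listed predictor has excess risk at most $\max\{0,\ 4\gamma-\frac1{NA}\sum_io_i\}$, and Lemma 17 applies.

If $S=\emptyset$, then $o_i=1$ and $4\gamma=1/A$. The error is zero and $m=O(D)$. With (8), this proves the conclusion of (b).

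If $S\ne\emptyset$, the error is at most $\varepsilon=12\eta a$ and $m=O(D^{n-1}\log D)$. So $m^{1+1/(2n)}\le D^{n-1/2}$ for large $D$. The ratio of (8) to $\varepsilon$ is $\beta/(96A\eta)$. Since $\beta$ and $A$ do not depend on $\eta$, the ratio exceeds $C$ for small $\eta$. This proves (a). ∎

## 6. Conclusions

The consistency of adversarial prediction requires only that the features approximate the loss vectors of the classifiers being compared. For classes closed under relabeling, and for all classes under a balanced loss, every convex surrogate on the same features needs this too, up to a constant factor. For every unbalanced loss there are classes on which another convex surrogate is consistent and adversarial prediction is not.

Our comparisons concern population risk in the worst case over label distributions. They do not rank surrogates on an individual distribution, and we do not claim that the features in Theorem 15 can be computed efficiently. We have not determined whether the constants in Theorem 10 are the best possible.
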